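# The Optimal Revenue Ratio of Differentially Private Pricing for Budget Limited Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform with a limited budget sets prices from its users' bids, so the prices can reveal the bids. Han et al. require the vector of prices to be $\epsilon$-differentially private, with the set of winners left unpublished. With $k$ candidate prices, their offline mechanism earns half of the optimal revenue, less $O(\log k/\epsilon)$. We determine how far both terms can be improved. For every $\epsilon>0$, the best large-market ratio achievable over all price sets is a number $\rho(\epsilon)$ that we obtain from the explicit solution of a delay differential equation. It equals $1-1/e+\Theta(\epsilon)$ for small $\epsilon$ and $1-\Theta(e^{-\epsilon/2})$ for large $\epsilon$. No private mechanism exceeds it, even if all users are honest. For $\epsilon\le1$, an approximately truthful mechanism attains any fixed ratio gap below it with additive loss $O(1/\epsilon)$, independent of $k$. An additive loss of this order is necessary for any constant ratio as $\epsilon\to0$.

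## 1 Introduction

A mobile crowdsourcing platform buys tasks from users who have private costs. These costs can be sensitive, for example because they reflect a user's location. The platform must learn enough about them to spend its budget well, without exposing them through its prices.

Han, Liu, Tang, Xiao and Luo [1] formalized this problem by requiring differential privacy (DP) of the price vector. Their offline mechanism, OPEX, is individually rational, budget feasible and approximately truthful. With high probability its revenue is at least
$$\tfrac12R_{opt}-O(\log k/\epsilon),$$
where $R_{opt}$ is the optimum with known costs. They prove no matching impossibility result.

One might expect the limit to be $1-1/e$, the optimal large-market ratio of exactly truthful mechanisms without privacy [2]. However, privacy is a different constraint from truthfulness. It allows the price offered to a user to depend on that user's own bid, as long as no probability changes by more than a factor $e^\epsilon$. We compute exactly how much revenue this freedom is worth.

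### 1.1 Our Contributions

All results concern the offline model of [1]. The function $\rho$ is defined in Sec. 2.2.

1) With identical tasks and prices $\{1/k,2/k,\dots,1\}$, no $\epsilon$-DP mechanism guarantees a ratio above $\rho(\epsilon)+1/k$ with an additive loss sublinear in the number of users. No incentive constraint is assumed (Theorem 1).

2) For every price set and every $\eta>0$, we give an $\epsilon$-DP, approximately truthful mechanism with ratio $\rho(\epsilon)-\eta$. Its additive loss depends only on $\epsilon$ and $\eta$, and is $O_\eta(1/\epsilon)$ for $\epsilon\le1$. It also handles tasks with different public values in $(0,1]$, a case left open in [1] (Theorem 2 and Corollary 1).

3) Suppose that tasks are identical and the permitted additive loss $\beta$ is small, so that $L=\ln\frac1{\epsilon(1+\beta)}\to\infty$. Then the optimal ratio is $(1+o(1))\ln L/L$ (Theorem 3).

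4) We find the behavior of $\rho$ for small and large $\epsilon$, and show that $\rho(\epsilon)>1-1/e$ for every $\epsilon>0$ (Theorem 4).

Sec. 2 states the problem. Sec. 3 proves the impossibility result, and Sec. 4 gives the matching mechanism. Sec. 5 treats the additive loss, and Sec. 6 evaluates $\rho$. Secs. 7 and 8 discuss related work and remaining questions.

## 2 Problem Formulation

### 2.1 Offline Model

There are $m$ users, a budget $W>0$, and a set $\mathcal S=\{s_1<\dots<s_k\}$ of positive prices. User $j$ has a private cost $c_j$ and submits a bid $b_j$, both in $(0,s_k]$. Her task has a public value $a_j\in(0,1]$. The model of [1] has *unit values*, $a_j=1$.

A mechanism maps the bids $\mathbf b$ to a price vector $\mathbf p\in\mathcal S^m$ and a winner set $\mathcal N\subseteq[m]$. A winner has utility $p_j-c_j$, and every other user has utility zero. The revenue is $\mathbb E\sum_{j\in\mathcal N}a_j$. With $\xi(b)=\min\{s\in\mathcal S:s\ge b\}$, the benchmark is
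$$R_{opt}=\max\Big\{\sum_{j\in B}a_j: B\subseteq[m],\ \sum_{j\in B}\xi(b_j)\le W\Big\}.$$

**Definition 1.** A mechanism is *valid* if it always has $p_j\ge b_j$ for $j\in\mathcal N$ and $\sum_{j\in\mathcal N}p_j\le W$. It has an *$(\alpha,\beta)$-guarantee* if its revenue is at least $\alpha R_{opt}-\beta$ for every $\mathbf b$.

**Definition 2** ([1]). A mechanism is *$\epsilon$-DP* if $\mathbb P\{\mathbf p\in\mathcal P\mid\mathbf b\}\le e^\epsilon\,\mathbb P\{\mathbf p\in\mathcal P\mid\mathbf b'\}$ for all $\mathcal P\subseteq\mathcal S^m$ and all $\mathbf b,\mathbf b'$ that differ in one bid.

As in OPEX, $\mathbf p$ lists a price for every user, and the attacker does not see $\mathcal N$.

**Definition 3.** A mechanism is *$e^\epsilon$-truthful* if, whatever the others bid, no bid gives a user more than $e^\epsilon$ times her expected utility from bidding $c_j$.

For $s_k\le1$ and $\epsilon\le1$, a lie then gains at most $e^\epsilon-1\le2\epsilon$. This is the incentive guarantee stated for OPEX.

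Let $\alpha^*(\epsilon,\beta)$ be the supremum of those $\alpha$ such that, for unit values and every $m,W,\mathcal S$, some valid $\epsilon$-DP mechanism has an $(\alpha,\beta)$-guarantee.

### 2.2 The Ratio $\rho(\epsilon)$

Put $\lambda=e^\epsilon$ and $\kappa=\lambda-1$. For $w\in[0,1/\lambda]$, put $M_w=1-\kappa w$, so that $w\le1/\lambda\le M_w\le1$. All functions in this subsection are taken to be zero on the negative axis. Define
$$(T_wf)(x)=\int_0^xf(s)\,ds+\kappa\int_0^wf(x-s)\,ds .\tag{1}$$
Let $y_w$ solve $y_w=1+T_wy_w$ on $[0,\infty)$, and set
$$Y(\epsilon)=\max_{0\le w\le1/\lambda}y_w(M_w),\qquad \rho(\epsilon)=1-\frac1{Y(\epsilon)}.\tag{2}$$
We omit the subscript $w$ when it is clear.

**Lemma 1.** *The equation $y=1+Ty$ has a unique locally bounded solution, and the following hold.*

*(a) If $f$ is nonnegative and nondecreasing, so is $Tf$.*

*(b) If a bounded measurable $f$ satisfies $f\le c+Tf$ on $[0,M]$ for a constant $c$, then $f\le cy$ there.*

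*(c) The function $y$ is continuous on $[0,\infty)$, has $y'(x)\ge1$ for $x\neq w$, and equals*
$$y(x)=\sum_{n\ge0:\ nw\le x}\frac{(-\kappa)^n(x-nw)^n}{n!}\,e^{\lambda(x-nw)}.\tag{3}$$
*The maximum in (2) is attained, and $\rho$ is continuous on $[0,\infty)$.*

*(d) $y(M)\le e/M\le e\lambda$.*

*Proof:* The operator $T$ is linear and preserves order. By induction, $|T^nf(x)|\le\sup_{[0,x]}|f|\cdot(\lambda x)^n/n!$. Hence $y=\sum_{n\ge0}T^n1$ is the unique solution, and iterating $f\le c+Tf$ proves (b). Part (a) is immediate from (1).

By (a), $y$ is nondecreasing and at least $1$. It is continuous by (1), and differentiation gives the delay equation
$$y'(x)=y(x)+\kappa\big(y(x)-y(x-w)\big)\ge1\qquad(x\ne w).$$
The right side of (3) is continuous, equals $1$ at $0$, and satisfies this equation by termwise differentiation. It therefore solves $y=1+Ty$. The series converges locally uniformly in $(\epsilon,w,x)$, which gives the rest of (c).

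For (d), put $I(x)=\int_0^xy$. Since $\kappa w=1-M$,
$$0\le\kappa\int_0^w\big(y(x)-y(x-s)\big)\,ds=1+I(x)-My(x).\tag{4}$$
Thus $(1+I)'\le(1+I)/M$, and so $My\le1+I\le e$ on $[0,M]$. □

*Example 1:* For $\epsilon=0$ we have $y(x)=e^x$ and $M=1$, so $\rho(0)=1-1/e$. For $\epsilon=\ln3$, the choice $w=1/4$ gives $M=1/2$ and $y(M)=e^{3/2}-\frac12e^{3/4}>3.42$. Hence $\rho(\ln3)>0.707$.

## 3 The Limit Imposed by Privacy

Let $\mathcal S=\{1/k,\dots,1\}$, and let all values be $1$. Call $u=1-b$ the *surplus* of a user who bids $b$, and $t=1-p$ the platform's *margin* at price $p$. The number of winners equals the money spent plus the total margin on the winners. We show that privacy prevents the platform from collecting all of the surplus as margin.

Let $U=\{0,1/k,\dots,1-1/k\}$. A *private rule* is a family of distributions $Q(\cdot\mid u)$ on $U$, indexed by $u\in U$, such that $Q(t\mid u)\le\lambda Q(t\mid u')$ for all $t,u,u'$. Its expected margin is
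$$g_Q(u)=\sum_{t\le u}t\,Q(t\mid u).$$

**Lemma 2.** *For $\epsilon>0$, every private rule satisfies $\max_{u\in U}\big(u-g_Q(u)\big)\ge1/Y(\epsilon)-1/k$.*

*Proof:* Denote the maximum by $\ell$, and note that $\ell\ge0$. Let $\mu(t)=\min_uQ(t\mid u)$. Then $\mu\le Q(\cdot\mid u)\le\lambda\mu$ for every $u$. So the total mass $M$ of $\mu$ lies in $[1/\lambda,1]$, and $M=M_w$ for some $w\in[0,1/\lambda]$.

Put $X(u)=\sum_{t\le u}\mu(t)$. Define $f$ on $[0,M)$ by $f(x)=t$ for $X(t-1/k)\le x<X(t)$, and set $f(M)=1$. This function is nonnegative and nondecreasing.

Fix $u$. The measure $Q(\cdot\mid u)-\mu$ lies between $0$ and $\kappa\mu$, and has mass $1-M=\kappa w$. Therefore
$$g_Q(u)=\int_0^{X(u)}f(x)\big(1+\phi(x)\big)\,dx$$
for some $\phi$ with $0\le\phi\le\kappa$ and $\int\phi\le\kappa w$. As $f$ is nonnegative and nondecreasing, the integral is largest when $\phi=\kappa$ on $[(X(u)-w)^+,X(u)]$. Hence
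$$g_Q(u)\le(Tf)(X(u)).\tag{5}$$

Now take $x\in[0,M]$ with $f(x)>0$, and let $u=f(x)-1/k\in U$. Then $X(u)\le x$. By (5) and Lemma 1(a),
$$f(x)-1/k-\ell\le g_Q(u)\le(Tf)(x).$$
So $f\le\ell+1/k+Tf$, and this also holds where $f=0$. Lemma 1(b) at $x=M$ gives $1\le(\ell+1/k)\,y_w(M_w)\le(\ell+1/k)\,Y(\epsilon)$. □

We now turn this one-user bound into a hard market.

**Theorem 1.** *Let $\epsilon>0$ and $\mathcal S=\{1/k,\dots,1\}$, with unit values. There is a distribution $F$ on $\mathcal S$, depending only on $\epsilon$ and $k$, with the following property. If the $m$ bids are drawn independently from $F$ and $W=m\,\mathbb Eb_1$, then*
$$\mathbb ER_{opt}\ge m-\tfrac k2\sqrt m-1,$$
*whereas every valid $\epsilon$-DP mechanism has*
$$\mathbb E|\mathcal N|\le\big(\rho(\epsilon)+1/k\big)\,m.$$
*In particular, an $(\alpha,\beta)$-guarantee with fixed $\alpha>\rho(\epsilon)+1/k$ requires $\beta=\Omega(m)$.*

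*Proof:* The private rules form a compact convex set, and $g_Q(u)$ is linear in $Q$. By Lemma 2 and the minimax theorem, there is a distribution of $u$ on $U$ such that
$$\mathbb E\,g_Q(u)\le\mathbb Eu-1/Y(\epsilon)+1/k\quad\text{for every private rule }Q.\tag{6}$$
Let $F$ be the law of $1-u$.

Write $u_j=1-b_j$ and $t_j=1-p_j$. Let $Q_j(\cdot\mid u)$ be the law of $t_j$ when $b_j=1-u$ and the other bids are drawn from $F$. Averaging Definition 2 over the other bids shows that $Q_j$ is a private rule. Validity gives
$$|\mathcal N|=\sum_{j\in\mathcal N}p_j+\sum_{j\in\mathcal N}t_j\le W+\sum_{j=1}^mt_j\mathbf 1\{t_j\le u_j\}.$$
The bids are independent, so the $j$th term of the last sum has expectation $\mathbb Eg_{Q_j}(u)$. By (6),
$$\mathbb E|\mathcal N|\le m(1-\mathbb Eu)+m\big(\mathbb Eu-1/Y(\epsilon)+1/k\big)=\big(\rho(\epsilon)+1/k\big)m.$$

Finally, let $\Delta=(\sum_jb_j-W)^+$. Each bid has variance at most $1/4$, so $\mathbb E\Delta\le\sqrt m/2$. Dropping a user saves at least $1/k$, and hence $R_{opt}\ge m-k\Delta-1$. □

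*Remark:* The mechanism in Theorem 1 may know $F$. The proof needs the budget only in expectation, and it needs only that each single price $p_j$ be private with respect to $b_j$.

The bound also extends to $(\epsilon,\delta)$-DP, where $\delta$ is added to the right side of Definition 2. If $k\delta/\kappa\le1$, mixing $Q_j$ with the uniform distribution at weight $k\delta/\kappa$ gives a private rule. So the ratio increases by at most $k\delta/\kappa$.

## 4 A Mechanism That Reaches the Limit

The proof of Lemma 2 indicates what an optimal mechanism should do. It should make (5) an equality, by raising the probability of a window of prices just above each user's cost. It should also lose the same amount of surplus at every cost that it serves. We first describe how winners are chosen, then the price rule, and then the private choice of the price scale.

### 4.1 Selecting the Winners

Algorithm 1 turns real-valued provisional offers into an outcome.

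> **Algorithm 1: SETTLE**
>
> **Input:** bids $\mathbf b$ and provisional offers $\mathbf q\in[0,\infty)^m$
>
> 1. Set $p_j=\max\{s\in\mathcal S:s\le q_j\}$, or $p_j=s_1$ if this set is empty.
> 2. Call $j$ *willing* if $\xi(b_j)\le q_j$.
> 3. Order all users by increasing $q_j/a_j$, breaking ties by index.
> 4. Put a willing user $j$ in $\mathcal N$ if $q_j$, added to the provisional offers of all earlier willing users, is at most $W$.
>
> **Output:** $\mathbf p,\mathcal N$

**Lemma 3.** *SETTLE is valid. If $\mathbf q$ is an $\epsilon$-DP function of $\mathbf b$, the resulting mechanism is $\epsilon$-DP and $e^\epsilon$-truthful.*

*The value of $\mathcal N$ is at least $V^*-1$, where $V^*$ is the fractional knapsack optimum over the willing users at prices $\mathbf q$. With unit values, $\mathcal N$ is a largest set of willing users that is affordable at these prices.*

*Proof:* A winner has $b_j\le\xi(b_j)\le p_j\le q_j$, which gives validity. Privacy holds because $\mathbf p$ is a function of $\mathbf q$. The set $\mathcal N$ is the integral part of the greedy fractional knapsack solution, which gives the last two claims.

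Fix $j$ and the other bids. Let $E_j$ indicate that the sum in line 4 is at most $W$. Given $\mathbf q$, it does not depend on $b_j$. The utility of a truthful bid is
$$\Phi(\mathbf q)=E_j\,\mathbf 1\{\xi(c_j)\le q_j\}\,(p_j-c_j)\ge0.$$
If another bid gives positive utility at the same $\mathbf q$, then $E_j=1$ and $\xi(c_j)\le p_j\le q_j$, so that utility equals $\Phi(\mathbf q)$. Every bid thus yields at most $\Phi(\mathbf q)$. By privacy, changing the bid multiplies $\mathbb E\Phi(\mathbf q)$ by at most $e^\epsilon$. □

### 4.2 The Window Rule

Split $\epsilon=\epsilon_1+\epsilon_2$, with $0<\epsilon_1\le1$ and $\epsilon_2\ge0$. **In the rest of Sec. 4, the symbols $\lambda,\kappa,Y,\rho$ without an argument refer to $\epsilon_2$.** Let $w$ attain the maximum in (2), and let $\tau=y_w/Y$. This function increases from $1/Y$ to $1$ on $[0,M]$.

For a normalized cost $\gamma\ge0$, define $X=X(\gamma)$ by $\tau(X)=1-\gamma$ if $\gamma\le\rho$, and by $X=0$ otherwise. Let $J\subseteq[0,M]$ be the interval of length $w$ with left endpoint $(X-w)^+$.

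The *window rule* draws $x\in[0,M]$ with density $1+\kappa\mathbf 1_J(x)$, and returns the normalized offer $\pi=1-\tau(x)$. The density integrates to $M+\kappa w=1$. Define
$$A(\gamma)=\mathbb P\{\pi\ge\gamma\},\qquad h(\gamma)=\mathbb E\big[\pi\mathbf 1\{\pi\ge\gamma\}\big]\in[0,1],\qquad K=2\lambda^2Y.$$
Lemma 1(d) gives $K\le2e^{1+3\epsilon}$.

**Lemma 4.** *The window rule is $\epsilon_2$-DP in $\gamma$, and*
$$A(\gamma)-h(\gamma)=(\rho-\gamma)^+.\tag{7}$$
*Moreover, $h$ is $K$-Lipschitz and $A\le Kh$.*

*Proof:* For every $\gamma$ the density lies in $[1,\lambda]$, which gives privacy.

If $\gamma>\rho$, then $A=h=0$. Otherwise $\pi\ge\gamma$ exactly when $x\le X$, and
$$A-h=\mathbb E\big[\tau(x)\mathbf 1\{x\le X\}\big]=(T\tau)(X)=\tau(X)-1/Y=\rho-\gamma.$$

Since $\tau'\ge1/Y$, the function $X(\gamma)$ is nonincreasing and $Y$-Lipschitz. Hence $A=X+\kappa\min\{X,w\}$ is nonincreasing and $\lambda Y$-Lipschitz. By (7), $h$ is Lipschitz with constant at most $\lambda Y+1\le K$.

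Finally, $1-\tau(x)\ge(M-x)/Y$, $M\ge1/\lambda$ and $A\le\lambda X$. Therefore
$$h\ge\int_0^X\frac{M-x}Y\,dx\ge\frac{MX}{2Y}\ge\frac AK.\qquad\square$$

### 4.3 The WINDOW Mechanism and Its Revenue

Let $\sigma_j=\xi(b_j)/a_j$. Solve the fractional knapsack problem at costs $\xi(b_j)$ greedily, in increasing order of $\sigma_j$ with ties broken by index. Let $\omega_j\in[0,a_j]$ be the value bought from user $j$, and put $R=\sum_j\omega_j$. Then
$$\sum_j\omega_j\sigma_j\le W,\qquad R_{opt}\le R\le R_{opt}+1.\tag{8}$$
Define
$$G(z)=\sum_j\omega_j\,h(\sigma_jz/W)-z.$$
When money is measured in units of $W/z$, the budget is $z$, and $G(z)$ is the expected overspend on this fractional set of users.

> **Algorithm 2: The WINDOW mechanism**
>
> **Input:** $\mathbf b,W,\mathcal S,(a_j),\epsilon_1,\epsilon_2$
>
> 1. Draw $z\in[m]$ with probability proportional to $\exp(-\epsilon_1|G(z)|/4)$.
> 2. Independently for each $j$, draw $\pi_j$ from the window rule at $\gamma_j=\sigma_jz/W$.
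> 3. Run SETTLE with $q_j=a_j\pi_jW/z$.

**Lemma 5.** *Line 1 is $\epsilon_1$-DP, and $\mathbb E|G(z)|\le\frac8{\epsilon_1}\big(2K+2+\ln(3+\epsilon_1R)\big)$.*

*Proof:* Delete user $j$. This frees $\omega_j\sigma_j$ of the budget. The greedy solution can spend it only on users with $\sigma_i\ge\sigma_j$, so the other weights rise by at most $\omega_j\le1$ in total. Since $h\in[0,1]$, the deletion changes $G(z)$ by at most $1$. Changing one bid therefore changes $G(z)$ by at most $2$. Each weight in line 1, and the sum of these weights, then changes by a factor of at most $e^{\epsilon_1/2}$. This proves privacy.

Put $\zeta=\epsilon_1/4$. As $|G|\le m$ on $[m]$, we may assume $m>1/\zeta$. By Lemma 4 and (8), $G$ is $(K+1)$-Lipschitz. Also $G(0)\ge0\ge G(R)$, so $G$ has a root in $[0,m]$. At least $1/\zeta$ members of $[m]$ lie within distance $2/\zeta$ of this root. Hence
$$\sum_{z\in[m]}e^{-\zeta|G(z)|}\ge e^{-2K-2}/\zeta.$$
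On the other hand, $|G(z)|\ge z-R$ gives
$$\sum_{z\in[m]}e^{-\zeta|G(z)|/2}\le R+1+2/\zeta.$$
Dividing, we get $\mathbb Ee^{\zeta|G(z)|/2}\le e^{2K+2}(3+\zeta R)$. Jensen's inequality completes the proof. □

**Theorem 2.** *WINDOW is valid, $\epsilon$-DP and $e^\epsilon$-truthful. For every price set, all values in $(0,1]$ and every bid vector, its revenue is at least*
$$\rho(\epsilon_2)R_{opt}-C\Big(\sqrt{R_{opt}}+\frac{\ln(3+\epsilon_1R_{opt})}{\epsilon_1}\Big),\qquad C=O(e^{3\epsilon}).$$

*Proof:* Given $z$, the bid $b_j$ affects only the draw of $\pi_j$. By Lemmas 4 and 5, $\mathbf q$ is $(\epsilon_1+\epsilon_2)$-DP. Lemma 3 gives the first assertion.

Condition on $z$ and write $G=G(z)$. User $j$ is willing exactly when $\pi_j\ge\gamma_j$. Define
$$V=\sum_j\omega_j\mathbf 1\{\pi_j\ge\gamma_j\},\qquad P=\sum_j\omega_j\pi_j\mathbf 1\{\pi_j\ge\gamma_j\},$$
and let $\bar V,\bar P$ be their conditional means. Then $\bar P=z+G$, and $\bar V\le K\bar P$ by Lemma 4. By (7) and (8),
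$$\bar V\ge\bar P+\sum_j\omega_j(\rho-\gamma_j)\ge\rho R+G.\tag{9}$$

Buy value $\omega_j\min\{1,z/P\}$ from each willing user, where $z/0=\infty$. This costs at most $W$ at prices $\mathbf q$. Lemma 3 therefore gives
$$\sum_{j\in\mathcal N}a_j\ge V-V(1-z/P)^+-1.\tag{10}$$
Put $D=|V-\bar V|+K|P-\bar P|$. Then $V\le KP+D$, and so
$$V(1-z/P)^+\le K(P-z)^++D\le KG^++2D.\tag{11}$$
Both $V$ and $P$ have conditional variance at most $\sum_j\omega_j^2/4\le R/4$. Hence $\mathbb E[D\mid z]\le K\sqrt R$. Combining (9)–(11),
$$\mathbb E\Big[\sum_{j\in\mathcal N}a_j\,\Big|\,z\Big]\ge\rho R-K|G|-2K\sqrt R-1.$$
Now average over $z$ using Lemma 5, and apply (8). □

**Corollary 1.** *For every $\epsilon>0$,*
$$\sup_{\beta\ge0}\alpha^*(\epsilon,\beta)=\rho(\epsilon).$$
*Moreover, for every $\eta>0$ there is a constant $C_\eta$ such that, for all $\epsilon\in(0,1]$, WINDOW with a suitable $\epsilon_1$ has a $(\rho(\epsilon)-\eta,\ C_\eta/\epsilon)$-guarantee.*

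*Proof:* Theorem 1 with $k\to\infty$ shows that $\alpha^*(\epsilon,\beta)\le\rho(\epsilon)$.

Conversely, use continuity to choose $\epsilon_1$ with $\rho(\epsilon-\epsilon_1)\ge\rho(\epsilon)-\eta/2$. The square root and the logarithm are sublinear. So the loss in Theorem 2 is at most $\eta R_{opt}/2+C'/\epsilon_1$, where $C'$ depends only on $C$ and $\eta$. This proves the equality.

For $\epsilon\le1$, the constant $C$ is absolute. By uniform continuity of $\rho$ on $[0,1]$, the fraction $\epsilon_1/\epsilon$ can be chosen to depend on $\eta$ alone. □

## 5 The Additive Loss

Corollary 1 removes the factor $\log k$ from the loss of OPEX. The remaining factor $1/\epsilon$ cannot be removed. The next theorem gives the asymptotically optimal ratio when the loss must be much smaller than $1/\epsilon$.

**Theorem 3.** *Let $\beta\ge0$ and $L=\ln\frac1{\epsilon(1+\beta)}$. As $L\to\infty$, uniformly in $\epsilon$ and $\beta$,*
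$$\alpha^*(\epsilon,\beta)=(1+o(1))\frac{\ln L}L.$$
*This ratio is attained by an $e^\epsilon$-truthful mechanism. In particular, any fixed positive ratio requires $1+\beta=\Omega(1/\epsilon)$.*

*Proof:* **Impossibility.** Let $n_i=2^i\lceil L(1+\beta)\rceil$ for $0\le i<N$, where $N$ is maximal subject to $\epsilon n_{N-1}\le1/L$. Then $N=(L-O(\ln L))/\ln2$. Take $m=n_{N-1}$, $W=1$ and $\mathcal S=\{1\}\cup\{1/n_i:0\le i<N\}$. Let $\nu$ be the law of the price of a uniformly random user when everyone bids $1$.

Put $d=\lceil\log_2L\rceil$ and $I_i=[1/n_i,2^d/n_i)$. Each price lies in at most $d$ of these intervals, so $\nu(I_i)\le d/N$ for some $i$. Lower the bids of a uniformly random set $B$ of $n_i$ users to $1/n_i$. Then $R_{opt}=n_i$.

At most one winner lies outside $B$, and at most $n_i/2^d$ winners are paid $2^d/n_i$ or more. All other winners are members of $B$ with prices in $I_i$. Applying Definition 2 $n_i$ times and averaging over $B$ bounds their expected number by $e^{1/L}n_i\nu(I_i)$. An $(\alpha,\beta)$-guarantee therefore implies
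$$\alpha\le\frac{1+\beta}{n_i}+2^{-d}+e^{1/L}\frac dN\le(1+o(1))\frac{\ln L}L.$$

**Mechanism.** Write $n=R_{opt}$, which changes by at most $1$ when one bid changes. Let
$$\hat n=\max\{1,\ n+\mathrm{Lap}(1/\epsilon)+L/\epsilon\},\qquad H=L+\ln(5L^2).$$
Draw $Z_1,\dots,Z_m$ independently and uniformly from $[0,H]$. Run SETTLE with $q_j=\min\{W,We^{Z_j}/\hat n\}$. The Laplace mechanism [3] makes $\hat n$ $\epsilon$-DP, so Lemma 3 gives validity, privacy and $e^\epsilon$-truthfulness.

The guarantee is trivial unless $n\ge\max\{1,\beta\}$, and in that case $1/\epsilon\le2e^Ln$. With probability at least $1-e^{-L}$ we then have $n\le\hat n\le5Le^Ln$. Condition on such a value of $\hat n$. The range of $We^{Z_j}/\hat n$ now contains $[W/n,LW/n]$.

Put $g=\ln L$ and fix an optimal set. At least $(1-1/g)n$ of its members have $\xi(b_j)\le gW/n$. Call such a member *good* if
$$\frac{gW}n\le\frac{We^{Z_j}}{\hat n}\le\frac{LW}{g^2n}.$$
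These events are independent, and each has probability
$$\varphi=\frac{\ln(L/g^3)}H=(1-o(1))\frac gL,\qquad\text{with }\varphi\le\frac gL.$$
Good users are willing, because members of an optimal set also have $\xi(b_j)\le W$. Integration gives $\mathbb E[q_j\mathbf 1\{j\text{ good}\}]\le W/(g^2n)$.

Condition on a given user $j$ being good.

*Case 1: $n\ge2L/g^2$.* Here $q_j\le W/2$. By Markov's inequality, the offers to the other good users total more than $W/2$ with probability at most $2/g^2$.

*Case 2: $n<2L/g^2$.* Here another good user exists with probability at most $n\varphi\le2/g$, and $q_j\le W$.

In both cases, the whole set of good users is affordable with conditional probability at least $1-2/g$. When it is affordable, Lemma 3 shows that $|\mathcal N|$ is at least its size. Summing over $j$,
$$\mathbb E|\mathcal N|\ge(1-e^{-L})(1-1/g)(1-2/g)\,\varphi n=(1-o(1))\frac{\ln L}L\,R_{opt}.\qquad\square$$

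## 6 Evaluation of the Ratio

**Theorem 4.** *For every $\epsilon>0$ we have $\rho(\epsilon)>1-1/e$. As $\epsilon\to0$,*
$$\rho(\epsilon)=1-\frac1e+c\,\epsilon+O(\epsilon^2),\qquad c=\frac1e\max_{0\le w\le1}(1-w)(1-e^{-w})\approx0.073.$$
*As $\epsilon\to\infty$, $1-\rho(\epsilon)=\Theta(e^{-\epsilon/2})$.*

*Proof:* Take $w=1/(\lambda+1)$. Then $M=2w$ and $2\lambda w=1+\kappa w$. By (3),
$$y(M)=e^{1+\kappa w}-\kappa we^{\lambda w}>e(1+\kappa w)-e\kappa w=e.$$
This proves the first claim.

For small $\epsilon$, the terms of (3) with $n\ge2$ sum to $O(\epsilon^2)$, uniformly in $w$. Also $\lambda M=1+\epsilon(1-w)+O(\epsilon^2)$. The first two terms of (3) then give
$$y_w(M_w)=e\big(1+\epsilon(1-w)(1-e^{-w})\big)+O(\epsilon^2).$$
Maximizing over $w$ proves the expansion.

Now let $\lambda\ge4$. If $M\ge\lambda^{-1/2}$, Lemma 1(d) gives $y(M)\le e\sqrt\lambda$. Otherwise $\kappa w\ge1/2$ and $w\ge1/(2\lambda)$. The right side of (4) is at most $e$ on $[0,M]$. Restricting the integral in (4) to $s\ge w/2$ shows that $y(x)-y(x-w/2)\le4e$ there. Telescoping gives
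$$y(M)\le4e(2M/w+1)\le4e(4\sqrt\lambda+1).$$
Thus $Y=O(\sqrt\lambda)$.

For the converse, choose $w$ so that $M=\lambda^{-1/2}$, and suppose that $y(M)<\sqrt\lambda/2$. The right side of (4) is then at least $1/2$ on $[0,M]$. Since $\kappa w\le1$, we get $y(x)-y(x-w)\ge1/2$ there. Telescoping gives $y(M)\ge M/(2w)\ge\sqrt\lambda/2$, a contradiction. Hence $Y\ge\sqrt\lambda/2$. □

Table 1 gives approximate values of (2) at the privacy levels used in the experiments of [1]. No proof relies on these values.

TABLE 1: Worst-case ratios in large markets

| $\epsilon$ | OPEX guarantee [1] | Exactly truthful, no privacy [2] | $\rho(\epsilon)$ |
|---|---|---|---|
| 0.2 | 0.5 | 0.632 | 0.647 |
| 0.6 | 0.5 | 0.632 | 0.678 |
| 1 | 0.5 | 0.632 | 0.710 |

## 7 Related Work

Singer [4] introduced budget feasible mechanisms. Apart from [1], the closest work to ours is that of Anari, Goel and Nikzad [2], who proved that $1-1/e$ is the optimal truthful ratio for additive values in large markets. At $\epsilon_2=0$, our acceptance probability $A(\gamma)=\ln(e-e\gamma)$ for $\gamma\le1-1/e$ is their allocation rule. We also take from them the idea of rescaling one rule until it meets the budget. Their impossibility result rests on truthfulness, while Theorem 1 rests on privacy. Their result also shows that a mechanism with ratio above $1-1/e$ cannot be exactly truthful.

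Rubinstein and Zhao [5] implement large-market mechanisms by independent random offers, and exceed $1-1/e$ on average over a random budget. Random prices on a geometric scale, as used in Theorem 3, appear in posted-price procurement [6]. These papers do not consider privacy.

Bid privacy in crowdsensing was studied by Jin et al. [7] for payment minimization. The exponential mechanism, and the derivation of approximate truthfulness from privacy, are due to McSherry and Talwar [8]. The impossibility half of Theorem 3 is a packing argument in the style of [9]. Jointly private allocation and packing [10], [11] address a different requirement: they protect each user against an observer of all the other users' outcomes.

The one-user problem of Lemma 2 is minimax-regret pricing with a locally private signal. Without a signal, its continuous version has value $1/e$, as shown by Bergemann and Schlag [12]. Distributions with two likelihood levels are known to be extremal in local privacy [13], and a moving window appears in the square wave mechanism [14]. The measure $\mu$ in Lemma 2 is the privacy blanket of [15]. Balseiro, Besbes and Castro [16] use delay differential equations in Bayesian pricing with approximate incentive constraints. To our knowledge, the optimal base distribution and window given by (2), and the matching bound for all private mechanisms, are new.

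## 8 Conclusion and Discussions

In the offline model of [1], the factor $1/2$ can be raised arbitrarily close to $\rho(\epsilon)$ and, over all price sets, no further. For $\epsilon\le1$ the additive loss can be reduced to $O_\eta(1/\epsilon)$ at ratio $\rho(\epsilon)-\eta$, and this order in $\epsilon$ is optimal.

As in [1], revenue is measured against the submitted bids, and privacy covers the prices but not the identities of the winners. Our results make no claim about the online model. Two questions remain in the offline model: the best dependence of the additive loss on $\eta$, and the optimal ratio for revenue functions that are not additive.
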